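# Lower Classes for the Oscillation Modulus of the Uniform Empirical Process

Claude

*Autonomous unpublished manuscript*

**Summary.** Write $\omega_n(a)$ for the largest absolute increment of the uniform empirical process over intervals of length at most $a$. We prove a necessary and sufficient series test for $\omega_n(a_n)\le\varepsilon_n$ to occur infinitely often. A single test covers all windows with $a_n\searrow$, $na_n\nearrow$ and $na_n\ge(\log n)^6$, constant ones included, and all boundaries whose Brownian bridge probabilities are nonincreasing up to constant factors. We also find both tails of Lévy's modulus of continuity with explicit constants: the rate of high exceedances, and the sharp small ball asymptotics for every fixed window. For the windows above, this gives the lower envelope in Stute's law down to its additive constant, and Chung-type laws where the known lim inf laws degenerate.

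## 1. Introduction

Take independent uniform $(0,1)$ variables $\xi_1,\xi_2,\dots$, let $\Gamma_n$ be the empirical distribution function of the first $n$, and put $U_n(t)=n^{1/2}(\Gamma_n(t)-t)$. For an interval $I=(s,t]$ write $f(I)=f(t)-f(s)$, and for $f$ on $[0,1]$ put
$$\omega_f(a)=\sup\{|f(I)|:|I|\le a\}.$$
We write $\omega_n$ for $\omega_{U_n}$, $W$ for a Wiener process, $B$ for a Brownian bridge, and $\log_2$, $\log_3$ for iterated logarithms.

Stute [19] proved that
$$\omega_n(a_n)\sim(2a_n\log(1/a_n))^{1/2}\quad\text{a.s.}\tag{1}$$
if $a_n\searrow0$, $na_n\nearrow\infty$ and $\log_2n\ll\log(1/a_n)\ll na_n$. Mason, Shorack and Wellner [11] treated the two borders of this range. For $a_n=(\log n)^{-c}$ they found
$$\liminf_{n\to\infty}\ \omega_n(a_n)/(2a_n\log_2n)^{1/2}=c^{1/2}\quad\text{a.s.}\tag{2}$$
Both statements are of first order, and at $c=0$ the second does not even identify the order of magnitude. The full question is to decide for which $\varepsilon_n$ the event $\omega_n(a_n)\le\varepsilon_n$ occurs infinitely often.

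Mogul'skii [12] proved a Chung-type law for the supremum norm of $U_n$. Lower bounds for the increments of a single Wiener path were studied by Csáki and Révész [2], Révész [15] and Grill [5]. The closest ancestor of our test is due to Khoshnevisan, Levin and Méndez-Hernández [6]. They showed that the relevant time scale for the Ornstein–Uhlenbeck process on Wiener space in a supremum norm ball of radius $\varepsilon$ is $\varepsilon^6$, and deduced an integral test.

Less is known about the distribution of $\omega_W(a)$ than about its almost sure behaviour. For $a=1$ it is the range, whose law was found by Feller [4], and for the bridge by Kuiper [8]. Zholud [20] obtained the upper tail of the one-sided modulus, with a constant defined only as a limit. Intervals of length exactly $a$ lead to the different problem of Shepp [18]; see also [13].

Section 2 gives the series test. Its proof uses convexity to control correlations, so it does not require a formula for the probabilities involved. Section 3 gives the two tails of $\omega_W$. Section 4 combines these into explicit strong laws. For example, if $a_n=n^{-\alpha}$ with $0<\alpha<1$, then (1) sharpens to
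$$\liminf_{n\to\infty}\{\omega_n(a_n)^2/a_n-2\alpha\log n-\log_2n+2\log_3n\}=\log(2\alpha/\pi)\quad\text{a.s.}$$
We know of no earlier test of this kind for $\omega_n$, and no earlier evaluation of the constants in Section 3 beyond the case $a=1$.

Throughout, $\varphi$ and $\bar\Phi$ are the standard normal density and tail, $c$ and $C$ are positive constants, and $\asymp$ means that a ratio is bounded above and below. We use four facts about centred Gaussian measures.

- They are log-concave (Prékopa [14]).
- The normal quantile of the distribution function of a convex functional is concave (Ehrhard [3]).
- An independent shift does not increase the probability of a symmetric convex set (Anderson [1]).
- Symmetric convex sets are nonnegatively correlated (Royen [16]).

## 2. A Zero–One Law for the Lower Classes of the Oscillation Modulus

We consider windows that satisfy

*A1.* $1\ge a_n\searrow$ and $na_n\nearrow$, both in the weak sense;

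*A2.* $na_n\ge(\log n)^6$ for large $n$.

For large $n$ put
$$r_n=a_n\log_2n,\qquad\kappa_n=(\log_2n)^2\,(r_n+|\log r_n|).$$

**Theorem 1.** *Assume A1 and A2. Let $\varepsilon_n>0$ and $p_n=P(\omega_B(a_n)\le\varepsilon_n)$, and suppose that $p_n\asymp p_n^*$ for some nonincreasing sequence $p_n^*$. Then*
$$P(\omega_n(a_n)\le\varepsilon_n\ \text{i.o.})=0\ \text{or}\ 1\quad\text{according as}\quad\sum_n\frac{\kappa_np_n}{n}<\infty\ \text{or}\ =\infty.$$

It is convenient to rescale the window to length 1. For $T\ge1$ put
$$F(T,h)=P(\omega_B(1/T)\le hT^{-1/2}),\qquad G(T,h)=P(\omega_W(1/T)\le hT^{-1/2}).$$
Thus $F$ is the probability that a bridge $B^T$ of length $T$ has $|B^T(I)|\le h$ whenever $|I|\le1$, and $G$ is the same probability for $W$ on $[0,T]$. Both are log-concave in $h$. They have the following properties.

*B1.* There is a convex nonincreasing function $\lambda$, with $0<\lambda(h)\le\pi^2/2h^2$, such that
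$$e^{-T\lambda(h)}\le G(T,h)\le e^{-(T-1)\lambda(h)}.$$

*B2.* $F$ is nonincreasing in $T$, and $G(T,h)\le F(T,h)\le2G(T,h+T^{-1/2})$.

For B1, independence gives $G(T+T')\le G(T)G(T')$, and Royen's inequality gives $G(T+T'+1)\ge G(T+1)G(T'+1)$. Now apply Fekete's lemma; compare [9]. The upper bound on $\lambda$ follows by confining $W$ to $[-h/2,h/2]$. For B2, note that $W$, or a longer bridge, restricted to $[0,T]$ is $B^T$ plus an independent linear function. Use Anderson's inequality, and $P(|W(T)|\le T^{1/2})>1/2$ for the last bound.

Given $T$ and $h$, abbreviate
$$F=F(T,h),\quad\Lambda=-\log F,\quad\sigma=h+1/h,\quad\kappa=\sigma^2\Lambda^2.$$
Let $K$ be a Kiefer process and $X_t=e^{-t}K(\cdot,e^{2t})$. This is a stationary Ornstein–Uhlenbeck process of bridges, with correlation $e^{-|t-s|}$. Let $D_t$ be the event $\{\omega_{X_t}(1/T)\le hT^{-1/2}\}$, and put $\rho(t)=P(D_0\cap D_t)/F^2$.

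The proof of Theorem 1 rests on three inequalities, in which $C$ and $\Lambda_0$ are absolute constants.

**Inequality 1.** We have $\sigma^2\asymp\lambda(h)+|\log\lambda(h)|$, and $\lambda(h)\sim\pi^2/2h^2$ as $h\to0$. As $\Lambda\to\infty$, $\Lambda/(T\lambda(h))\to1$ uniformly in $T$ and $h$. If $\Lambda\ge\Lambda_0$, then
$$F(T,h+\delta)\le Fe^{C\delta\sqrt\kappa}\quad(\delta\ge0),\qquad F(T,h-\delta)\ge Fe^{-C\delta\sqrt\kappa}\quad\Big(0\le\delta\le\frac1{2\sigma}\Big).$$

**Inequality 2.** For every $\delta>0$, $\ P(D_t\text{ occurs for some }t\in[0,\delta^2])\le CF(T,h+\delta)$.

**Inequality 3.** If $\Lambda\ge\Lambda_0$ and $h\le e^{2\Lambda}$, then
$$\int_0^\infty(\rho(t)-1)\,dt\le C\Big(1+\frac1{\kappa F}\Big).$$

These are proved in the appendix. The proofs use Section 3, which depends on the present section only through B1.

*Proof of Theorem 1.* By A1, for large $n$ we have $1\le\kappa_n\le C(\log_2n)^2\log n$, and $\kappa_j\asymp\kappa_n$ for $n/2\le j\le n$.

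Replacing $\varepsilon_n$ by the quantile of $\omega_B(a_n)$ at a level $Cp_n^*$ or $p_n^*/C$, we may assume that $p_n$ is nonincreasing. Then so is $\varepsilon_n$. We may also assume that
$$(\log n)^{-3}\le p_n\le(\log n)^{-1/2}.\tag{3}$$
Indeed, if the series converges, then $p_n\log n$ is bounded, and raising $p_n$ to $(\log n)^{-3}$ preserves convergence. If it diverges, then by monotonicity it still diverges when $p_n$ is capped at $(\log n)^{-1/2}$. Raising $p_n$ to $(\log n)^{-3}$ then changes our event by a null set, by the convergence half.

Put $T_n=1/a_n$ and $h_n=\varepsilon_na_n^{-1/2}$. By (3) and Inequality 1, $\lambda(h_n)\asymp r_n$. Hence the quantity $\kappa$ attached to $(T_n,h_n)$ is $\asymp\kappa_n$.

Komlós, Major and Tusnády [7] construct the $\xi_i$ and $K$ so that $B_n=n^{-1/2}K(\cdot,n)=X_{(\log n)/2}$ satisfies $\sup|U_n-B_n|=O(n^{-1/2}\log^2n)$ a.s. By A2,
$$\omega_n(a_n)-\omega_{B_n}(a_n)=o\big((a_n/\kappa_n)^{1/2}\big)\quad\text{a.s.}\tag{4}$$

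Suppose that the series converges. Starting from a large $n_1$, define $n_{k+1}=n_k+\lceil n_k/\kappa_{n_k}\rceil$. Put $\delta=\kappa_{n_k}^{-1/2}$ and $a'=a_{n_k}/(1+2\delta^2)$. For $n_k\le n<n_{k+1}$ we have $a_n\ge a'$ and $\varepsilon_n\le\varepsilon_{n_k}$. Since $h_{n_k}\delta\le C$,
$$\omega_{B_n}(a_n)\le\varepsilon_n+(a_n/\kappa_n)^{1/2}\quad\text{implies}\quad\omega_{B_n}(a')\le(h_{n_k}+C\delta)\sqrt{a'}.$$
The block lasts at most $\delta^2$ in the time scale of $X$. By Inequality 2, B2 and Inequality 1, the probability that this happens within the block is at most
$$CF(1/a',h_{n_k}+C\delta)\le CF(T_{n_k},h_{n_k}+C\delta)\le Cp_{n_k}.$$
Also $p_{n_{k+1}}\le C\sum_{n_k\le n<n_{k+1}}\kappa_np_n/n$. The Borel–Cantelli lemma and (4) finish this half.

Suppose that the series diverges. Let
$$A_n=\{\omega_{B_n}(a_n)\le\varepsilon_n-(a_n/\kappa_n)^{1/2}\},$$
and let $\rho_n$ be the corresponding function $\rho$. By Inequality 1, $P(A_n)\asymp p_n$. Inequality 3 applies for large $n$, because $h_n^2\le C\log n$.

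Put $c_n=\min(1,\kappa_np_n)$. Then $\sum c_n/n=\infty$, since $c_n=1$ implies $c_j\ge c$ for $n/2\le j\le n$.

Let $f_n=1_{A_n}/P(A_n)$. The Wiener chaos expansion gives $\rho_n(t)-1=\sum_{i\ge1}e^{-it}\|\Pi_if_n\|^2$, where $\Pi_i$ is the projection on the $i$th chaos. So $\rho_n$ is nonincreasing. With $t=\frac12|\log(j/n)|$, the same expansion gives
$$2c_jc_n\operatorname{Cov}(f_j,f_n)\le c_j^2(\rho_j(t)-1)+c_n^2(\rho_n(t)-1).$$
Comparing the sum with an integral and using Inequality 3,
$$\sum_j\frac{\rho_n(\frac12|\log(j/n)|)-1}{j}\le\frac1{nP(A_n)}+C\int_0^\infty(\rho_n(t)-1)\,dt\le\frac C{c_n}.$$
Thus $Q=\sum_{n=N}^{N'}c_nf_n/n$ satisfies $\operatorname{Var}Q\le C\,EQ$, while $EQ\to\infty$ as $N'\to\infty$. Hence $P(\bigcup_{n\ge N}A_n)=1$ for every large $N$, and (4) completes the proof. □

*Remark 1.* Condition A2 is used only in (4). It excludes the Erdős–Rényi windows $a_n=cn^{-1}\log n$ of [11], for which the Gaussian probabilities $p_n$ are not the relevant ones.

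## 3. The Two Tails of Lévy's Modulus of Continuity

Define
$$Z(T)=T+2\sum_{1\le j<T}\int_0^{T-j}(T-j-x)\frac{x^{j-1}e^x}{(j-1)!}\,dx.$$
Thus $Z(T)=2e^{T-1}-T$ on $[1,2]$, and for large $z$
$$\int_0^\infty e^{-zT}Z(T)\,dT=\frac1{z^2}\cdot\frac{z-1+e^{-z}}{z-1-e^{-z}}.\tag{5}$$

**Theorem 2.** (I) *As $h\to\infty$,*
$$\lambda(h)=2\sqrt2\,h\varphi(h)\,\big(1+O(h^{-1}\log h)\big).$$

(II) *For each fixed $0<a\le1$, as $\varepsilon\to0$,*
$$P(\omega_W(a)\le\varepsilon)\sim8\,aZ(1/a)\,\varepsilon^{-2}e^{-\pi^2/2\varepsilon^2},$$
$$P(\omega_B(a)\le\varepsilon)\sim\sqrt{2\pi}\,\pi^2\,aZ(1/a)\,\varepsilon^{-3}e^{-\pi^2/2\varepsilon^2}.$$

One crude bound, proved in the appendix, will be used several times.

**Inequality 4.** Let $W_1,W_2$ be jointly Gaussian Wiener processes, possibly equal, and let $h\ge2$ and $0\le\epsilon\le1/2$. Consider all variables $\pm W_1(I)\pm W_2(I')$ with $I,I'\subset[0,h]$ and $|I|,|I'|\le1$ whose variance is at most $4(1-\epsilon)$. The probability that one of them exceeds $2h$ is at most $Ch^{28}e^{-(1+\epsilon)h^2/2}$.

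*Proof of* (I). Let $W'$ be an independent copy of $W$ and put
$$S=\sup_{t+u\le1}(W(t)+W'(u)).$$
This has the law of the largest increment over intervals of length at most 1 that contain a given point. We first find the tail of $S$.

Let $\tau_x,\tau'_x$ be the first passage times of $W,W'$, and put $\Theta_y=\inf_{0\le x\le y}(\tau_x+\tau'_{y-x})$. By scaling, $\Theta_y$ has the law of $y^2/S^2$. On $[0,y]$ the process $\hat\tau_x=\tau'_y-\tau'_{y-x}$ is a subordinator with the law of $\tau$. Changing measure by the density $e^{y-\hat\tau_y/2}$ gives
$$Ee^{-\Theta_y/2}=e^{-y}M(y),\qquad M(y)=E\exp\sup_{x\le y}Y_x,\tag{6}$$
where $Y=(\hat\tau-\tau)/2$ is, under the new measure, a Lévy process with
$$Ee^{uY_x}=e^{-x\psi(u)},\qquad\psi(u)=\sqrt u+\sqrt{1-u}-1,\qquad0\le\operatorname{Re}u\le1.$$

The supremum of $Y$ up to an independent exponential time of rate $q$ is infinitely divisible, without drift, with Lévy measure $\int_0^\infty e^{-qx}x^{-1}P(Y_x\in\cdot)\,dx$ on $(0,\infty)$; see [17, §45]. Let $\nu$ be the Cauchy law of scale $1/2$ on the line $\operatorname{Re}u=1/2$, centred at $1/2$. Then $\min(e^v,1)=\int e^{uv}\,d\nu(u)$. Since $Ee^{Y_x}=1$, we get $E(e^{Y_x}-1)^+=\int(1-e^{-x\psi})\,d\nu$. Frullani's integral therefore yields
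$$\int_0^\infty qe^{-qy}M(y)\,dy=\frac1q\exp\int\log(q+\psi)\,d\nu.$$

Now $\psi^2=2(1-\sqrt u)(1-\sqrt{1-u})$. On our line $1-u=\bar u$, so
$$\psi=\sqrt2\,\Big|\frac u{1+\sqrt u}\Big|\ge\sqrt2-1.$$
The logarithm of this modulus is harmonic, of logarithmic growth, to the right of the line, and $\nu$ is harmonic measure seen from $u=1$. Hence $\exp\int\log\psi\,d\nu=2^{-1/2}$, and
$$\int_0^\infty qe^{-qy}\big(M(y)-y/\sqrt2\big)\,dy=O(1),\qquad q\to0.$$

The function $M$ is nondecreasing. It is also subadditive, because $Ee^{Y_x}=1$. So $M(y)/y$ tends to its infimum, which must be $2^{-1/2}$, and the integrand above is nonnegative. If $D=M(y_0)-y_0/\sqrt2$, then $M(y)-y/\sqrt2\ge D/2$ on $[y_0,y_0+D/2]$. Taking $q=1/y_0$ gives $D^2=O(y_0)$. Thus
$$M(y)=y/\sqrt2+O(y^{1/2}).\tag{7}$$

Next put $R(h)=P(S>h)/2\bar\Phi(h)\ge1$, and write $P(S>h)=\bar\Phi(h-g(h))$. By Ehrhard's inequality $g$ is convex, and by Inequality 4, $0\le g(h)\le Ch^{-1}\log h$ for large $h$. Therefore $|g'|\le Ch^{-2}\log h$. The normal hazard rate is 1-Lipschitz, so $(\log R)'=O(h^{-1}\log h)$.

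Formula (6), and $Ee^{-\tau_y/2}=e^{-y}$, say that $M(y)$ is the mean of $R$ under the probability density
$$2y^2h^{-3}e^{y-y^2/2h^2}\bar\Phi(h),\qquad h>0.$$
For $h\ge\sqrt y/2$ this density is at most $Ce^{-(h-\sqrt y)^2/2}$. The range $h<\sqrt y/2$ contributes $O(e^{-y/2})$ to the mean. Hence $M(y)=R(\sqrt y)(1+O(y^{-1/2}\log y))$, and by (7)
$$P(S>h)=\sqrt2\,h\varphi(h)\big(1+O(h^{-1}\log h)\big).\tag{8}$$

Finally, let $V$ be the union of the intervals $I\subset[0,h]$ with $|I|\le1$ and $|W(I)|>h$. Apply Inequality 4 with $\epsilon=1/h$. Outside an event of probability $O(h^{28}e^{-h^2/2-h/2})$, any two such intervals have increments of the same sign and overlap in length more than $1-2/h$. There $V$ is empty or has length $1+O(1/h)$.

Also $P(x\in V)\le2P(S>h)$, with equality for $1\le x\le h-1$ up to the exceptional probability. Computing $E|V|$ in two ways gives
$$1-G(h,h)=2hP(S>h)(1+O(1/h)).$$
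By B1, $\lambda(h)=2P(S>h)(1+O(1/h))$, and (8) proves (I). □

*Proof of* (II). Put $T=1/a$, $h=\varepsilon\sqrt T$, $\theta=\pi^2/2h^2$ and $d=h^3/\pi^2$. By the sine expansion and $|\sin jx|\le j|\sin x|$, the transition density of $W$ killed outside $(l,l+w)$ equals
$$\phi(x)\phi(x')\,e^{-\pi^2t/2w^2}\big(1+O(e^{-t/w^2})\big),\qquad t\ge w^2,\tag{9}$$
uniformly, where $\phi(x)=(2/w)^{1/2}\sin(\pi(x-l)/w)$ on that interval. If $w=h+vd$, then $\pi^2/2w^2\ge\theta-v$ by convexity. For bounded $v$, equality holds up to $o(1)$ as $h\to0$.

Cut $[0,T]$ into $N$ cells of length $\eta\le1/2$. Let $M_i^+$ and $M_i^-$ be the maximum and minimum of $B^T$ on cell $i$, and let
$$H_k=\{M_i^+-M_j^-\le h\ \text{ whenever }|i-j|\le k\}.$$
For $k=\lfloor1/\eta\rfloor\mp1$, the two probabilities $P(H_k)$ bound $F$ from above and below.

*An upper bound.* Let $u_i=\lceil(M_i^+-h)/d\rceil$ and $l_i=\lfloor M_i^-/d\rfloor$. On $H_1$ the integers $g_{ij}=l_j+1-u_i$, $|i-j|\le1$, are nonnegative. For $4h^2\le\eta$, (9) shows that a given such vector $(u,l)$ has probability at most
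$$C_\eta^N\,T^{1/2}h^{-1}\exp\Big(-\theta T-\eta\sum_ig_{ii}\Big).\tag{10}$$
Here an end cell of width $w<h/2$ has $\theta-v\le\frac34\pi^2/2w^2$, and the slack absorbs its factor $w^{-1/2}$.

The identity $g_{i,i+1}+g_{i+1,i}=g_{ii}+g_{i+1,i+1}$ gives $3\sum g_{ii}\ge\sum g_{ii}+\sum g_{i,i+1}$. The variables on the right, together with $l_1$, determine $(u,l)$, and $l_1$ takes $O(h^{-2})$ values. So (10) can be summed as a product of geometric series. With $N=\lceil2T\rceil$ we obtain
$$F(T,h)\le e^{CT}h^{-3}e^{-\theta T}\qquad(T\ge1,\ h\le1/4).\tag{11}$$

*The limit for fixed $N$ and $k$.* For $y\in d\mathbb Z\cap[-h-d,0]$, now write $M_i^+=y+h+u_id$ and $M_i^-=y+l_id$, with $u_i,l_i$ real. By (9), the probability that $u_i\le u_i'$ and $l_i\ge l_i'$ for all $i$ is
$$\sqrt{2\pi T}\,e^{-\theta T}\big(\phi(0)^2+o(1/h)\big)\exp\Big(\eta\sum(u_i'-l_i')\Big),$$
uniformly in $y$ and in bounded $u',l'$, where $\phi$ belongs to $(y,y+h)$. The sum of $\phi(0)^2$ over $y$ is asymptotic to $1/d$, and exactly one $y$ has $0\le l_1<1$. Inclusion–exclusion, with (10) to control unbounded $(u,l)$, gives
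$$P(H_k)\sim\sqrt{2\pi T}\,d^{-1}e^{-\theta T}Z_{N,k},\qquad Z_{N,k}=\int\prod_{i=1}^N\eta^2e^{\eta(u_i-l_i)}\,du\,dl.$$
The integral is over $0\le l_1<1$ and $u_i\le l_j$ for $|i-j|\le k$.

For $W$ the same argument applies with $\phi(0)\int\phi$ in place of $\sqrt{2\pi T}\phi(0)^2$, and gives $8h^{-2}e^{-\theta T}Z_{N,k}$. It remains to show that $Z_{N,k}\to Z(T)$ when $N\to\infty$ and $\eta k\to1$.

*The integral.* The integrand is invariant under a common translation, so we may fix any one variable instead of restricting $l_1$. Put
$$\bar u_j=\max_{|i-j|\le k}u_i,\qquad\underline u_i=\min_{|j-i|\le k}\bar u_j.$$
Call $i$ *exposed* if $u_i=\underline u_i$, that is, if $u_i$ is the largest value in some window. The exposed indices $i_1<\dots<i_\ell$ and their heights determine $\bar u$ and $\underline u$.

Integrate each $l_j$ over $(\bar u_j,\infty)$, and each unexposed $u_i$ over $(-\infty,\underline u_i)$. What remains is
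$$\eta^\ell\exp\Big(-\eta\sum_j(\bar u_j-\underline u_j)\Big)=\eta^\ell\exp\Big(-\eta k\sum_j|\bar u_{j+1}-\bar u_j|\Big).$$
The equality holds because $\{\underline u>v\}$ arises from $\{\bar u>v\}$ by deleting $k$ points at each interior end of each component.

The sequence $\bar u$ has $\ell$ plateaus, at the heights $u_{i_1},\dots,u_{i_\ell}$ in that order. It rises when $i_{r+1}$ enters the window, and falls when $i_r$ leaves. So the indices and the signs of the successive differences fix the plateaus. Each plateau must be nonempty and lie within distance $k$ of its index.

These conditions are also sufficient, whatever the sizes of the differences. Indeed, a higher point to the right of $i_r$ enters no earlier than some rise at or after the end of plateau $r$, and similarly on the left. Each admissible choice of indices and signs therefore contributes $\eta^\ell(\eta k)^{1-\ell}$.

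There are at most $(2N)^\ell/\ell!$ such choices. By dominated convergence, $Z_{N,k}$ tends to the total volume, over all $\ell$ and all signs, of the points $t_1<\dots<t_\ell$ in $(0,T)$ such that
$$t_r-1\le s_{r-1}<s_r\le t_r+1\qquad(1\le r\le\ell).$$
Here $s_0=0$ and $s_\ell=T$, while $s_r=t_{r+1}-1$ at a rise and $s_r=t_r+1$ at a fall.

This volume is a sum of convolutions of the following weights on the plateau lengths $v$. We put $q=e^{-z}$.

| Plateau | Weight | Laplace transform |
|---|---|---|
| between two rises or two falls | $1\{v<2\}$ | $L_1=(1-q^2)/z$ |
| interior maximum | unit mass at $2$ | $L_2=q^2$ |
| interior minimum | $(2-v)^+$ | $L_3=(2-L_1)/z$ |
| maximum at an end | $1\{1<v<2\}$ | $L_4=(q-q^2)/z$ |
| minimum at an end | $\min(1,2-v)^+$ | $L_5=(1-L_4)/z$ |
| sole plateau | $\min(v,2-v)^+$ | $(1-q)^2/z^2$ |

Summing over alternating runs of rises and falls, the Laplace transform in $T$ of the volume is
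$$\frac{(1-q)^2}{z^2}+\frac{2L_4L_5(1-L_1)+L_4^2L_3+L_5^2L_2}{(1-L_1)^2-L_2L_3}.$$
The last denominator equals $z^{-2}((z-1)^2-q^2)$. Its numerator equals $z^{-4}\{2z(z-1)q(1-q)+q^2(1-q)^2+q^2z^2\}$. The whole expression is therefore $z^{-2}(z-1+q)^2/((z-1)^2-q^2)$, which is (5). Both functions of $T$ are continuous, so they agree. □

*Remark 2.* By B1 and (I), as $a\to0$,
$$P\Big(\frac{\omega_W(a)^2}{a}-2\log\frac1a-\log_2\frac1a-\log\frac8\pi\le x\Big)\to\exp(-e^{-x/2}).$$
This is a two-sided form of the limit law in [20], now with an explicit centring.

## 4. Explicit Strong Limit Theorems

By Inequality 1, Theorem 2 and convexity, $\lambda$ is a decreasing bijection of $(0,\infty)$.

**Theorem 3.** *Assume A1 and A2.*

(I) *If $r_n\to0$ and $1/\Delta_n=a_n(\log_2n+\log_2(1/a_n))$, then*
$$\liminf_{n\to\infty}\{\omega_n(a_n)^2/a_n-2\log\Delta_n-\log_2\Delta_n\}=\log(8/\pi)\quad\text{a.s.}$$
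*Suppose further that $\log(1/a_n)\ge(\log_2n)^3$. Let $x_n\ge1$ be nondecreasing and $O(\log_2n)$, and let $h_n>1$ solve $2\sqrt2h_n\varphi(h_n)=a_nx_n$. Then $\omega_n(a_n)\le h_n\sqrt{a_n}$ i.o. with probability 0 or 1 according as*
$$\sum n^{-1}(\log_2n)^2\log(1/a_n)\,e^{-x_n}$$
*converges or diverges.*

(II) *If $r_n\to r\in(0,\infty)$, then $\liminf\omega_n(a_n)/\sqrt{a_n}=\lambda^{-1}(r)$ a.s.*

(III) *If $r_n\to\infty$, then $\liminf(\log_2n)^{1/2}\omega_n(a_n)=\pi/\sqrt2$ a.s. If $a_n=a$ is constant and $\varepsilon_n\searrow0$, then $\omega_n(a)\le\varepsilon_n$ i.o. with probability 0 or 1 according as*
$$\sum n^{-1}(\log_2n)^3\varepsilon_n^{-3}e^{-\pi^2/2\varepsilon_n^2}$$
*converges or diverges.*

*Proof.* In case (I) we have $c\log(1/a_n)\le\kappa_n\le C(\log_2n)^2\log(1/a_n)$. Take $-\log p_n=(1\pm\delta)/(a_n\Delta_n)$. The series of Theorem 1 converges for the plus sign and diverges for the minus sign. By Inequality 1, the corresponding level $h=\varepsilon_n/\sqrt{a_n}$ satisfies $\lambda(h)\sim(1\pm\delta)/\Delta_n$. Theorem 2(I) then gives
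$$h^2=2\log\Delta_n+\log_2\Delta_n+\log(8/\pi)-2\log(1\pm\delta)+o(1).$$
Let $\delta\to0$. For the test in (I), B1, B2 and Theorem 2(I) give $-\log p_n=x_n+O(1)$, and $\kappa_n\asymp(\log_2n)^2\log(1/a_n)$.

In cases (II) and (III) we have $\kappa_n\le C(\log_2n)^3$. Take $p_n=(\log n)^{-(1\pm\delta)}$, so that $\lambda(h)\sim(1\pm\delta)r_n$, and argue as before. The test for constant $a$ follows from Theorem 2(II). □

*Remark 3.* Parts (II) and (III) describe the long windows for which the normalization in (2) gives zero. We have no closed form for $\lambda(h)$ at intermediate $h$.

## 5. Appendix

*Proof of Inequality 4.* Cut $[0,h]$ into $O(h^7)$ cells of length at most $h^{-6}$. Except with probability $Ch^7e^{-h^4/8}$, each $W_i$ oscillates by at most $1/h$ on each cell. For each choice of signs and of cells for the four endpoints, pick one admissible variable if there is one. One of these $O(h^{28})$ variables must then exceed $2h-4/h$. Apply the normal tail bound. □

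*Proof of Inequality 1.* By B1 and B2, $\Lambda\le T\lambda(h)\le T\theta$. Together with (11), this shows that $\lambda(h)\sim\theta$ and that $\Lambda/(T\lambda(h))\to1$ uniformly in $T$ as $h\to0$. Theorem 2(I) and continuity now give the assertion about $\sigma^2$, and also $\lambda(h-1/(2\sigma))\le C\lambda(h)$. By convexity,
$$\lambda(h+\delta)\ge(1-C\sigma\delta)\lambda(h),\qquad\delta\ge0.\tag{12}$$

Let $h$ be bounded away from zero and $\Lambda\to\infty$. Since $T\ge\Lambda/\lambda(h)$, we have $\sigma T^{-1/2}\to0$ uniformly. Then B1, B2 and (12) give $\Lambda\ge(1-o(1))T\lambda(h)-\log2$. This proves the uniform limit.

Consequently $-\log F(T,h-1/(2\sigma))\le C\Lambda$ for large $\Lambda$. The two remaining bounds follow from the concavity of $\log F(T,\cdot)$. □

*Proof of Inequality 2.* For a finite-dimensional stationary Ornstein–Uhlenbeck process and Lipschitz $f$, the forward–backward martingale decomposition [10] and Doob's inequality give
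$$E\sup_{t\le\delta^2}f(X_t)^2\le C\big(Ef^2+\delta^2E|\nabla f|^2\big).$$
Let $\omega'$ be the maximum of $T^{1/2}|X(I)|$ over finitely many intervals with $|I|\le1/T$. It is a 1-Lipschitz function of a standard normal vector. With $f=(1-(\omega'-h)^+/\delta)^+$, the right side is at most $2CP(\omega'\le h+\delta)$. Let the finite set increase to a dense one. □

*Proof of Inequality 3.* We work with bridges of length $T$. Let $\mathcal I$ be the compact set of subintervals of $[0,T]$ of length at most 1.

(a) *A supporting measure.* For continuous $g$ on $\mathcal I$ put
$$\Psi(g)=\log P\big(|B^T(I)|\le g(I)\text{ for all }I\in\mathcal I\big).$$
This functional is concave, nondecreasing, and bounded near the constant $h$. By the Hahn–Banach and Riesz theorems, there is a finite measure $m\ge0$ on $\mathcal I$ with
$$\Psi(h+g)\le\Psi(h)+\int g\,dm.\tag{13}$$
Taking $g=-1/(2\sigma)$ gives $m(\mathcal I)\le C\sqrt\kappa$. By approximation from above, (13) also holds for $g=\delta1_E$ with $E$ closed and $\delta>0$.

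(b) *The measure is spread out.* Cut $[0,T]$ into 31 equal parts, and call the 15 even-numbered closed parts *blocks*. For a block $J$, let $E_J$ be the set of $I\in\mathcal I$ that have an endpoint in $J$ and length at least $u_0$. We claim that, for a small absolute constant $u_0$,
$$m(E_J)\ge c\sqrt\kappa.\tag{14}$$
By (13), it suffices to show that relaxing the bound on $E_J$ increases $\Psi$ enough.

First let $h\le h_0$, with $h_0$ to be chosen. Let $A$ be a large constant, and put $\delta=Ad$ and $u_0=1/(10A)$. Inside $J$ place $r\ge A|J|/4$ cells of length $3/A$, separated and flanked by buffers of length $u_0$. For $y\in d\mathbb Z\cap[-2h/3,-h/3]$, require the following of the bridge.

- On each cell it stays in $(y,y+h)$, or it stays in $(y+\delta,y+h+\delta)$.
- On each buffer it stays in $(y+\delta,y+h)$.
- Elsewhere it stays in $(y,y+h)$, and before the first buffer it goes below $y+d$.

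These events are disjoint for different $y$. Each implies $|B^T(I)|\le h+\delta1_{E_J}(I)$ on $\mathcal I$, since an increment larger than $h$ must have an endpoint in a cell and span a buffer.

To bound their probabilities from below, restrict the path at all junction times to the middle four fifths of $(y,y+h)$, where $\int\phi^2>0.98$. By (9), relative to $\phi(x)\phi(x')e^{-\theta t}$, a cell contributes a factor $2-e^{-3}+o(1)$ and a buffer a factor $e^{-1/10}+o(1)$. The first and last pieces contribute at least $c$. All of this is uniform in $T$ as $h\to0$.

Each cell with its buffer thus gains a factor greater than $3/2$. Summing over $y$,
$$\exp\Psi(h+\delta1_{E_J})\ge c\,(3/2)^rh^{-3}e^{-\theta T},$$
with $c$ independent of $A$. Choose $A$ large and then $h_0$ small. By (11), the increase in $\Psi$ is at least $T$. Hence $m(E_J)\ge T/\delta\ge c\sqrt\kappa$.

Now let $h\ge h_0$. If $\Lambda_0$ is large, then $|J|\ge2$. By Theorem 2(I), we can choose $\delta=C_1/\sigma$ and decrease $u_0$ so that, for all $h\ge h_0$,
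$$\lambda(h+\delta)+u_0^{-1}\lambda(hu_0^{-1/2})\le\lambda(h)/4.$$
Decreasing $u_0$ only enlarges $E_J$, so the first case is not affected.

By Anderson's inequality we may replace the bridge by $W$ in a lower bound for $\Psi$. Impose the original constraint on the two components of the complement of $J$. On the 1-neighbourhood of $J$, impose the bound $h+\delta$ for lengths up to 1 and the bound $h$ for lengths up to $u_0$. Royen's inequality and B1 give
$$\Psi(h+\delta1_{E_J})\ge-\lambda(h)(T-|J|)-\tfrac14\lambda(h)(|J|+2)\ge-\lambda(h)\big(T-\tfrac12|J|\big).$$
Since $\Lambda\sim T\lambda(h)$, the increase in $\Psi$ is at least $c\Lambda$. This proves (14).

(c) *Short times.* Write $X_0=\alpha X'+\beta X''$ and $X_t=\alpha X'-\beta X''$, where $X',X''$ are independent bridges, $\beta^2=(1-e^{-t})/2$ and $\alpha^2=1-\beta^2$. Then $D_0\cap D_t$ is the event that $|X'(I)|\le(h-\beta|X''(I)|)/\alpha$ on $\mathcal I$.

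For $t\le\Lambda/\kappa$ we have $h(1/\alpha-1)m(\mathcal I)\le Cht\sqrt\kappa\le C$. So (13) gives
$$P(D_0\cap D_t)\le CF\,E\exp\Big(-\beta\int|X''(I)|\,m(dI)\Big).$$
An interval belongs to at most two of the sets $E_J$. By (14) and Jensen's inequality, the expectation is at most the supremum of
$$E\exp\Big(-c\sqrt{\kappa t}\sum_J|X''(I_J)|\Big)$$
over all choices of $I_J\in E_J$.

Select eight of the $I_J$ successively. At each stage at most 14 endpoints have been used, so some block $J$ is at distance at least $T/62$ from all of them; select its $I_J$. This interval has an endpoint at distance at least $c$ from $0$, from $T$, from its other endpoint and from all earlier endpoints. The conditional variance of $X''(I_J)$ given the earlier increments is therefore at least $c$. Hence the eight increments have a bounded joint density, and
$$\rho(t)\le CF^{-1}\min\big(1,(\kappa t)^{-4}\big),\qquad t\le\Lambda/\kappa.$$

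Put $t_2=\Lambda^4/\kappa=\Lambda^2/\sigma^2$. Since $\rho$ is nonincreasing,
$$\int_0^{t_2}\rho(t)\,dt\le\frac C{\kappa F},\qquad\rho(t_2)\le\frac C{\kappa Ft_2}.$$
The chaos expansion gives $\int_{t_2}^\infty(\rho-1)\,dt\le\rho(t_2)$. If $h\le\Lambda$, then $t_2\ge c$, because $\Lambda\ge c/h^2$ when $h\le1$. The proof is complete in this case.

(d) *High levels.* Let $\Lambda<h\le e^{2\Lambda}$, so that $\Lambda^2/4h^2\le t_2\le1$. It suffices to show that $\rho(t_2)\le C$.

Add to $X_0$ and $X_{t_2}$ linear functions, independent of them, so as to obtain Wiener processes $W_1,W_2$ with correlation $e^{-t_2}$. With probability at least $1/3$, both slopes are at most $T^{-1/2}$ in absolute value. Put $h'=h+T^{-1/2}$.

On an interval of length $h$, let $b$ be the probability that $W_1$ has an absolute increment greater than $h'$ over a subinterval of length at most 1. Let $b_2$ be the probability that both processes do. Since $T\asymp\Lambda/\lambda(h)$, B1 and (12) give $b\ge h\lambda(h)(1-C/h)$. Inequality 4 with $\epsilon=t_2/4$ gives, for large $\Lambda_0$,
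$$b_2\le C\exp\big(56\Lambda-h^2/2-\Lambda^2/32\big)\le\lambda(h).$$
Disjoint intervals are independent, and $T\lambda(h)\le2\Lambda\le2h$. Therefore
$$P(D_0\cap D_{t_2})\le3(1-2b+b_2)^{\lfloor T/h\rfloor}\le3e^{-2T\lambda(h)(1-C/h)}\le Ce^{-2T\lambda(h)}\le CF^2.\qquad\square$$
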